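# Convergence Rates in the True Noise Level for Tikhonov Regularization in Banach Spaces with Non-Smooth Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofmann, Kaltenbacher, Pöschl and Scherzer showed in 2007 that a variational inequality yields a linear rate in the Bregman distance for Tikhonov regularization of nonlinear, possibly non-smooth operator equations. This rate, like its later versions for the discrepancy principle, refers to the noise bound $\eta$ supplied to the parameter choice. That bound may lie far above the true noise level $\delta$. Under the same assumptions we give a parameter choice with error $O(\delta)$. It uses the data and an arbitrary bound $\eta\ge\delta$ below a threshold that depends on the solution. It needs neither the constants of the inequality nor any condition on the structure of the noise. For variational inequalities with a concave index function $\varphi$ the same choice gives $O(\varphi(\eta))$. If $\varphi(t)/t\to\infty$ as $t\to0$, then, already for compact linear operators, no method that retains the linear rate can improve this to $O(\varphi(\delta))$. Finally, if the operator has a weak smoothing property, the bound $\eta$ can be dispensed with for almost all noise: under the original inequality, a rule that sees only the data has error $O(\delta)$ along every noise direction outside a Haar null set. Phase retrieval and inverse option pricing serve as examples.

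## 1 Introduction

Let $U$ and $V$ be real Banach spaces, and let $F:\mathcal D(F)\subseteq U\to V$ be an operator that need not be linear or differentiable. We want to solve

$$F(u)=v \tag{1}$$

from perturbed data $v^\delta$ by minimizing

$$\boxed{\mathcal T_\alpha(u):=\|F(u)-v^\delta\|^p+\alpha\mathcal R(u),} \tag{2}$$

where $1\le p<\infty$ and $\mathcal R:U\to[0,\infty]$ is convex. We distinguish two numbers that are often identified, the unknown *true noise level* $\delta$ and the *noise bound* $\eta>0$ available to the user:

$$\delta:=\|v^\delta-v\|\le\eta . \tag{3}$$

Hofmann, Kaltenbacher, Pöschl and Scherzer [11, Theorem 4.4] assume that an $\mathcal R$-minimizing solution $u^\dagger$ satisfies

$$\langle\xi,u^\dagger-u\rangle\le\beta_1D_\xi(u,u^\dagger)+\beta_2\|F(u)-v\|,\qquad \xi\in\partial\mathcal R(u^\dagger),\quad 0\le\beta_1<1, \tag{4}$$

on a level set of (2), where $D_\xi$ is the Bregman distance. They bound the Bregman error by $O(\eta)$ for $p>1$ and $\alpha\sim\eta^{p-1}$, and by $O(\eta^{1-\epsilon})$ for $p=1$ and $\alpha\sim\eta^\epsilon$. Later work replaced the last term of (4) by a concave function $\varphi$ of the residual and obtained the rate $O(\varphi(\eta))$, also with a posteriori choices of $\alpha$ [3, 8, 12].

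All these estimates deteriorate when $\eta$ overestimates $\delta$. Estimates in terms of $\delta$ itself have needed additional information. Exact penalization [4] requires a bound for $\beta_2$, which depends on the unknown solution, and heuristic rules [16, 18] require structural conditions on the noise. Remarks 4.7 and 5.7 give details.

The paper has three aims:

1. Under the assumptions of [11] alone, we obtain the Bregman error $O(\delta)$, uniformly for all data with $\delta\le\eta\le\eta_0$ (Theorem 4.3). The threshold $\eta_0$ depends on $u^\dagger$, but the ratio $\eta/\delta$ is unrestricted and $\beta_1,\beta_2$ need not be known.

2. We determine how far this extends to other index functions. Any one prescribed index function can take the place of the linear one (Corollary 4.4). Already for compact linear operators, no method attains the rates in the true noise level for two index functions of different order (Theorem 4.5).

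3. For operators with a weak smoothing property we remove $\eta$ altogether. Under (4), an explicit rule that uses no information on the noise has error $O(\delta)$ along almost every noise direction, in the sense of prevalence (Theorem 5.5). Operators with dense range are included.

As in [11], all regularized solutions are global minimizers.

## 2 Notation and Assumptions

We use the setting of [11] in sequential form.

**Assumption 2.1.**

1. *$U$ and $V$ carry Hausdorff vector topologies $\tau_U$ and $\tau_V$, no stronger than the norm topologies. The norm of $V$ is sequentially $\tau_V$-lower semicontinuous.*
2. *$\mathcal D(F)$ is sequentially $\tau_U$-closed, and $F$ is sequentially continuous from $\tau_U$ to $\tau_V$.*
3. *$\mathcal R:U\to[0,\infty]$ is convex and sequentially $\tau_U$-lower semicontinuous.*
4. *Equation (1) has a solution in $\mathcal D:=\{u\in\mathcal D(F):\mathcal R(u)<\infty\}$.*
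5. *For each $n\in\mathbb N$, every sequence in*
$$\mathcal M(n):=\{u\in\mathcal D:\ \|F(u)\|\le n,\ \mathcal R(u)\le n\}$$
*has a $\tau_U$-convergent subsequence.*

The limit $w$ of a $\tau_U$-convergent sequence $(w_i)$ in $\mathcal M(n)$ belongs to $\mathcal D$ and satisfies

$$\mathcal R(w)\le\liminf_i\mathcal R(w_i),\qquad \|F(w)-y\|\le\liminf_i\|F(w_i)-y\|\quad(y\in V). \tag{5}$$

Hence (2) has a minimizer for every $\alpha>0$ and $p\ge1$. Likewise (1) has an *$\mathcal R$-minimizing solution* $u^\dagger$, that is, a solution with the least value of $\mathcal R$; see [11, Theorems 3.1 and 3.4]. We write $\mathcal R^\dagger:=\mathcal R(u^\dagger)$. For $\xi\in\partial\mathcal R(u^\dagger)$ the Bregman distance is

$$D_\xi(u,u^\dagger)=\mathcal R(u)-\mathcal R^\dagger-\langle\xi,u-u^\dagger\rangle .$$

**Definition 2.2.** *An* index function *is a continuous, strictly increasing, concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$.*

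For such a function $\varphi(t)/t$ is nonincreasing. In particular $\varphi$ is subadditive, and $\varphi(ct)\le c\varphi(t)$ for $c\ge1$.

The following functions measure how much penalty can be saved by admitting a residual. They occur only in the analysis.

$$g(t):=\sup\{\mathcal R^\dagger-\mathcal R(u):u\in\mathcal D,\ \|F(u)-v\|\le t\},\qquad \Lambda(s):=\sup_{t\ge s}\frac{g(t)}t\quad(s>0). \tag{6}$$

The function $g$ is nondecreasing, with $g(0)=0$ and $0\le g\le\mathcal R^\dagger$.

## 3 Well-posedness

In this section we define the parameter choice and show that it gives a convergent method. For $k=0,1,2,\dots$ let

$$u_k\in\operatorname*{argmin}_{u\in\mathcal D}\left\{\|F(u)-v^\delta\|+2^{-k}\mathcal R(u)\right\},\qquad r_k:=\|F(u_k)-v^\delta\| .$$

The minimizers may be selected arbitrarily. Comparing $u_k$ with $u^\dagger$ and using the triangle inequality gives

$$2^k(r_k-\delta)\le\mathcal R^\dagger-\mathcal R(u_k)\le g(r_k+\delta). \tag{7}$$

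In particular,

$$r_k\le\delta+2^{-k}\mathcal R^\dagger,\qquad \mathcal R(u_k)\le\mathcal R^\dagger+2^k\delta . \tag{8}$$

**Rule 3.1.** *Given $v^\delta$ and $\eta$, let $m$ be the smallest index with $r_m\le3\eta$. Put*

$$\boxed{u_*:=u_{m+2},\qquad r_*:=r_{m+2},\qquad \lambda_*:=2^{m+2}.}$$

This is the sequential discrepancy principle of [1, 12] for $p=1$, followed by two further steps.

**Theorem 3.2. (Well-Posedness)** *Let Assumption 2.1 and (3) hold. Then Rule 3.1 terminates, and*

$$r_*\le3\eta,\qquad \mathcal R(u_*)\le\mathcal R^\dagger+\lambda_*\delta,\qquad \lambda_*\le\max\{4,16\Lambda(4\eta)\}. \tag{9}$$

*Proof.* Termination and the second estimate follow from (8). The minimizing properties of $u_k$ and $u_{k+1}$ give

$$2^kr_k+\mathcal R(u_k)\le2^kr_{k+1}+\mathcal R(u_{k+1}),\qquad 2^{k+1}r_{k+1}+\mathcal R(u_{k+1})\le2^{k+1}r_k+\mathcal R(u_k).$$

Adding these inequalities shows that $r_{k+1}\le r_k$. Hence $r_*\le r_m\le3\eta$.

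If $m=0$, then $\lambda_*=4$. Otherwise $r:=r_{m-1}>3\eta$, so that $4\eta\le r+\eta\le2(r-\eta)$. By (7),

$$2^{m-1}(r-\eta)\le g(r+\eta)\le\Lambda(4\eta)(r+\eta)\le2\Lambda(4\eta)(r-\eta).$$

Thus $\lambda_*=8\cdot2^{m-1}\le16\Lambda(4\eta)$. □

The rule also provides a parameter for every other exponent in (2).

**Proposition 3.3. (Exponents $p>1$)** *Let $p>1$ and $r_*>0$, and put $\alpha:=p\,r_*^{p-1}/\lambda_*$. Then $u_*$ minimizes (2), and every minimizer of (2) has residual $r_*$ and penalty $\mathcal R(u_*)$.*

*Proof.* Let $u\in\mathcal D$ and $s=\|F(u)-v^\delta\|$. We have $s^p\ge r_*^p+pr_*^{p-1}(s-r_*)$, with equality only for $s=r_*$. Hence

$$\mathcal T_\alpha(u)-\mathcal T_\alpha(u_*)\ge pr_*^{p-1}\left(s+\frac{\mathcal R(u)}{\lambda_*}-r_*-\frac{\mathcal R(u_*)}{\lambda_*}\right)\ge0 .$$

If the left side vanishes, then $s=r_*$, and therefore $\mathcal R(u)=\mathcal R(u_*)$. □

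If $r_*=0$, then $u_*$ is an $\mathcal R$-minimizing solution of $F(u)=v^\delta$, which corresponds to the limit $\alpha\to0$. Our error estimates use $u_*$ only through its residual and its penalty. They therefore hold for all minimizers in Proposition 3.3.

**Theorem 3.4. (Convergence)** *Let Assumption 2.1 hold, and let $u_*^{(n)}$ be obtained by Rule 3.1 from data $v_n$ and bounds $\eta_n$ with $\|v_n-v\|\le\eta_n\to0$. Then every subsequence of $(u_*^{(n)})$ has a $\tau_U$-convergent subsequence, and each such limit is an $\mathcal R$-minimizing solution.*

*Proof.* We first note that $g(t)\to0$ as $t\to0$. Otherwise there are $c>0$ and $w_i\in\mathcal D$ with $\|F(w_i)-v\|\to0$ and $\mathcal R(w_i)\le\mathcal R^\dagger-c$. By compactness and (5), equation (1) would then have a solution with penalty below $\mathcal R^\dagger$.

For $s\le1$, splitting the supremum in (6) at $t=\sqrt s$ gives

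$$s\Lambda(s)\le\max\{g(\sqrt s),\sqrt s\,\mathcal R^\dagger\}\to0\qquad(s\to0).$$

So (9) yields $\limsup_n\mathcal R(u_*^{(n)})\le\mathcal R^\dagger$ and $\|F(u_*^{(n)})-v\|\le4\eta_n$. Compactness and (5) complete the proof. □

## 4 The Convergence Rates Result

We state the source condition in a form that covers (4) and its later generalizations.

**Assumption 4.1.** *Assumption 2.1 holds. There are an error functional $E:\mathcal D\to[0,\infty]$, an index function $\varphi$ and $\varepsilon>0$ such that*

$$E(u)\le\mathcal R(u)-\mathcal R^\dagger+\varphi(\|F(u)-v\|) \tag{10}$$

*for all $u\in\mathcal D$ with $\|F(u)-v\|\le\varepsilon$ and $\mathcal R(u)\le\mathcal R^\dagger+\varepsilon$.*

**Remark 4.2.** Inequality (4) is (10) with

$$E(u)=(1-\beta_1)D_\xi(u,u^\dagger),\qquad \varphi(t)=\beta_2t,$$

where we may take $\beta_2>0$. In [11] it is imposed on a level set of (2) whose level exceeds the value at $u^\dagger$. For small $\varepsilon$ this set contains all $u$ considered in Assumption 4.1. Thus the hypotheses of [11, Theorem 4.4] imply Assumption 4.1 with linear $\varphi$. With general $\varphi$, such inequalities hold under very mild conditions [7].

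**Theorem 4.3. (Convergence Rates)** *Let Assumption 4.1 hold, and put $c_0:=4+16\mathcal R^\dagger/\varepsilon$. There is $\eta_0>0$, independent of $v^\delta$ and $\eta$, such that Rule 3.1 has the following properties whenever $0<\eta\le\eta_0$ and $\delta=\|v^\delta-v\|\le\eta$.*

- *If $\varphi(t)=\beta_2t$, then*
$$E(u_*)\le(20\beta_2+c_0)\,\delta,\qquad \|F(u_*)-v^\delta\|\le3\delta,\qquad \mathcal R(u_*)\le\mathcal R^\dagger+(16\beta_2+c_0)\,\delta . \tag{11}$$
*In particular, under (4),*
$$\boxed{D_\xi(u_*,u^\dagger)\le\frac{20\beta_2+c_0}{1-\beta_1}\,\|v^\delta-v\| .}$$

- *For general $\varphi$,*
$$E(u_*)\le20\varphi(\eta)+c_0\eta=O(\varphi(\eta)). \tag{12}$$

*Proof.* Only elements with $\mathcal R(u)\le\mathcal R^\dagger$ matter in the definition of $g$. Since $E\ge0$, (10) gives $g(t)\le\varphi(t)$ for $t\le\varepsilon$. For $t>\varepsilon$ we have $g(t)/t\le\mathcal R^\dagger/\varepsilon$. Together with (9) this shows that

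$$\Lambda(s)\le\max\left\{\frac{\varphi(s)}s,\frac{\mathcal R^\dagger}\varepsilon\right\},\qquad \lambda_*\le16\frac{\varphi(\eta)}\eta+c_0 . \tag{13}$$

Define $\eta_1>0$ by $16\varphi(\eta_1)+c_0\eta_1=\varepsilon$, and let $\eta\le\eta_1$. By (9) and (13), $\|F(u_*)-v\|\le4\eta\le\varepsilon$ and $\mathcal R(u_*)\le\mathcal R^\dagger+\varepsilon$. So (10) applies to $u_*$ and gives

$$E(u_*)\le\lambda_*\delta+\varphi(r_*+\delta). \tag{14}$$

- **General $\varphi$.** Take $\eta_0=\eta_1$. Inserting (13), $\delta\le\eta$ and $\varphi(r_*+\delta)\le\varphi(4\eta)\le4\varphi(\eta)$ into (14) gives (12). Here $\eta=O(\varphi(\eta))$ by concavity.

- **Linear $\varphi$.** By (13), the number
$$\beta^*:=\sup_{t>0}\frac{g(t)}t$$
is finite. The main step is to show that, for all small $\eta$ and however small $\delta/\eta$ is,
$$\lambda_*\ge2\beta^* . \tag{15}$$

  If $\beta^*=0$ this is trivial, and we take $\eta_0=\eta_1$. Otherwise put
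$$\Delta:=\sup_{t>0}\left(g(t)-\frac{\beta^*}2t\right)\in(0,\infty),\qquad \eta_0:=\min\left\{\eta_1,\frac\Delta{5\beta^*}\right\}.$$
Let $\eta\le\eta_0$, and suppose that $2^m\le\beta^*/2$. For $t>0$ and any $w\in\mathcal D$ with $\|F(w)-v\|\le t$, the minimizing property of $u_m$ yields
$$\mathcal R(u_m)\le\mathcal R(w)+2^m\|F(w)-v^\delta\|\le\mathcal R(w)+\frac{\beta^*}2(t+\eta).$$
Subtracting from $\mathcal R^\dagger$ and taking the supremum over $w$ and $t$, we obtain
$$\mathcal R^\dagger-\mathcal R(u_m)\ge\Delta-\frac{\beta^*}2\eta .$$
On the other hand $r_m\le3\eta$, so (7) gives $\mathcal R^\dagger-\mathcal R(u_m)\le g(4\eta)\le4\beta^*\eta$. Hence $\Delta\le\frac92\beta^*\eta\le\frac9{10}\Delta$, a contradiction. Therefore $2^m>\beta^*/2$, which proves (15).

  Now (7) with $k=m+2$ and (15) give
$$\lambda_*(r_*-\delta)\le g(r_*+\delta)\le\beta^*(r_*+\delta)\le\frac{\lambda_*}2(r_*+\delta),$$
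that is, $r_*\le3\delta$. By (13), $\lambda_*\le16\beta_2+c_0$. The other two estimates in (11) follow from (14) and (9). □

For $\eta=\delta$, Theorem 4.3 and Proposition 3.3 give the rates of [11, Theorem 4.4], without the loss of $\epsilon$ for $p=1$. The new point is that (11) does not change when $\eta$ is, for instance, $\sqrt\delta$, $1/\ln(1/\delta)$ or the fixed number $\eta_0$. In the linear case the number of minimizations also stays bounded as $\eta\to0$, because $\lambda_*$ does.

The linear index function can be replaced by any other that is fixed in advance.

**Corollary 4.4.** *Let $\chi$ be an unbounded index function. In the definition of $u_k$ and $r_k$ replace $\|F(u)-v^\delta\|$ by $\chi(\|F(u)-v^\delta\|)$, and in Rule 3.1 replace $\eta$ by $\chi(\eta)$. Let Assumption 4.1 hold with $\varphi=\psi\circ\chi$ for an index function $\psi$. Then there are $C,\eta_0>0$ such that $E(u_*)\le C\varphi(\eta)$ whenever $\delta\le\eta\le\eta_0$. If $\psi$ is linear, then $E(u_*)\le C\chi(\delta)$ in the same range.*

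*Proof.* Since $\chi$ is unbounded, each minimizing sequence lies in some $\mathcal M(n)$, and minimizers exist by (5). Since $\chi$ is increasing and subadditive, $d(y,y'):=\chi(\|y-y'\|)$ is a metric on $V$. In terms of $d$, the true noise level is $\chi(\delta)$ and the bound is $\chi(\eta)$. Moreover, (10) holds in terms of $d$ with the index function $\psi$ and with $\min\{\varepsilon,\chi(\varepsilon)\}$ in place of $\varepsilon$. The proofs of (7), Theorem 3.2 and Theorem 4.3 use the norm of $V$ only as a metric, so they apply to $d$. □

One may ask for a single method that has the rate $\varphi(\delta)$ for all $\varphi$. This is impossible even for linear problems, and even among arbitrary reconstruction maps.

**Theorem 4.5. (Sharpness)** *Let $U,V$ be infinite-dimensional Hilbert spaces and $\mathcal R(u)=\|u\|^2$. Let $F=A$ be linear, compact and injective, with singular values $\sigma_n$ and orthonormal singular vectors $b_n\in U$, and let $U_0$ be the linear span of the $b_n$. Let $\varphi$ be an index function with $\varphi(t)/t\to\infty$ as $t\to0$. Suppose that a map $S:V\times(0,\infty)\to U$ satisfies*

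$$\sup_{\|y-Aw\|\le\eta}\|S(y,\eta)-w\|^2=o(\varphi(\eta))\quad(\eta\to0)\qquad\text{for each }w\in U_0 . \tag{16}$$

*Then there is an element $u^\dagger$ that satisfies (10) on all of $U$, with $E(u)=\frac12\|u-u^\dagger\|^2$ and index function $8\varphi$. For this element there are data $y_k$ and bounds $\eta_k\to0$ with $\delta_k:=\|y_k-Au^\dagger\|\le\eta_k$ such that*

$$\|S(y_k,\eta_k)-u^\dagger\|^2\ge\tfrac14\varphi(\eta_k),\qquad \frac{\varphi(\delta_k)}{\varphi(\eta_k)}\to0 .$$

*Proof.* The function $t^2/\varphi(t)$ is continuous and increases strictly from $0$ to $\infty$. So there are $t_n\to0$ with $t_n^2/\varphi(t_n)=\sigma_n^2$. Put $h_n:=\sqrt{\varphi(t_n)}\,b_n$, so that $\|Ah_n\|=t_n$.

We choose $n_1<n_2<\dots$ inductively, writing $\eta_k:=t_{n_k}$, $w_0:=0$, $w_k:=w_{k-1}+h_{n_k}$ and $y_k:=Aw_k$. Since $\|y_k-Aw_{k-1}\|=\eta_k$, condition (16) at $w_{k-1}$ allows us to take $n_k$ so large that

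$$\|S(y_k,\eta_k)-w_{k-1}\|^2\le\frac{\varphi(\eta_k)}4,\qquad \varphi(\eta_k)\le\frac{\varphi(\eta_{k-1})}k,\qquad \frac{\varphi(\eta_k)}{\eta_k}\ge2\,\frac{\varphi(\eta_{k-1})}{\eta_{k-1}} . \tag{17}$$

The last two conditions are imposed for $k\ge2$, and they imply $\eta_k\le\eta_{k-1}/4$.

Let $u^\dagger:=\sum_kh_{n_k}$. Then $\delta_k\le2\eta_{k+1}\le\eta_k$ and $\varphi(\delta_k)\le2\varphi(\eta_k)/(k+1)$. The coefficient of $b_{n_k}$ is $\sqrt{\varphi(\eta_k)}$ in $u^\dagger$ and zero in $w_{k-1}$. By (17), its modulus in $S(y_k,\eta_k)$ is at most $\frac12\sqrt{\varphi(\eta_k)}$. This proves the lower bound.

It remains to verify (10). Let $h:=u^\dagger-u\ne0$ and $t:=\|Ah\|$. Split $u^\dagger=u'+u''$, where $u'$ collects the terms with $\eta_k>t$. We have

$$|\langle h_{n_k},h\rangle|\le\sqrt{\varphi(\eta_k)}\,\frac t{\sigma_{n_k}}=t\,\frac{\varphi(\eta_k)}{\eta_k}.$$

For $\eta_k>t$ the right side is at most $\varphi(t)$, and by (17) it at least doubles from each $k$ to the next. So $|\langle u',h\rangle|\le2\varphi(t)$. The second condition in (17) gives $\|u''\|^2\le2\varphi(t)$. Therefore

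$$2\langle u^\dagger,h\rangle\le4\varphi(t)+2\|u''\|^2+\tfrac12\|h\|^2\le8\varphi(t)+\tfrac12\|h\|^2 .$$

Since $\mathcal R(u)-\mathcal R^\dagger=\|h\|^2-2\langle u^\dagger,h\rangle$, this is the required inequality. □

**Remark 4.6.** Every element of $U_0$ lies in the range of $A^*$ and so satisfies (4). Hence any method with the rate $O(\eta)$ under (4) satisfies (16), and for such a method the order in (12) cannot be improved. In the same way, if $\chi(t)=o(\varphi(t))$, no method has both the rate $\chi(\delta)$ for the multiples of $\chi$ in (10) and the rate $\varphi(\delta)$ for the multiples of $\varphi$.

For arbitrary noise, the bound $\eta$ cannot be omitted from Theorem 4.3. This is Bakushinskii's veto [2]. Indeed, in the setting of Theorem 4.5, a map $S(y)$ with squared error $O(\delta)$ at each element of $U_0$ would satisfy $S(Ab_n)=b_n$. Since $Ab_n\to0$, it would fail at $u^\dagger=0$.

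**Remark 4.7.** The following earlier results are closest to Theorem 4.3.

1. Burger and Osher [4] observed that $p=1$ with a fixed small $\alpha$ gives the error $O(\delta)$. Under (4) this is [11, Remark 4.5], with the condition $\alpha\beta_2<1$. The last step of our proof is their argument. What we add is (15): the admissible range of $\alpha$ can be found from the data and a crude noise bound. In compressed sensing, unsquared residuals are likewise used at unknown noise levels, with a tuning threshold determined by the measurement matrix [19].

2. Hofmann and Mathé [12] proved the rate $O(\varphi(\eta))$ for the sequential discrepancy principle, and its convergence is studied in [1]. Estimate (12) and Theorem 3.4 show that Rule 3.1 retains these known properties. The improvement is (11).

3. The idea that a discrepancy test identifies an unknown size parameter once the noise is small appears in the method of extending compacts; see [6]. That method works with an explicitly given family of compact sets. Under (4) no such family is given to the user.

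4. Hämarik, Palm and Raus [9] study rules that tolerate an inexact noise level for linear Tikhonov regularization in Hilbert spaces.

## 5 Convergence Rates without a Noise Bound

Theorem 4.3 asks so little of $\eta$ that a suitable bound can often be read off from the data. We call a continuous nondecreasing function $\vartheta:[0,\infty)\to[0,\infty)$ a *gauge* if $\vartheta(0)=0$ and $\vartheta(s)/s\to\infty$ as $s\to0$. Examples are $s\ln(3+1/s)$, $s^{1/3}$ and $1/\ln(3+1/s)$.

**Rule 5.1.** *Fix a gauge $\vartheta$. Apply Rule 3.1 with*

$$\boxed{\eta(v^\delta):=\inf_{k\ge0}\,\bigl(1+\mathcal R(u_k)\bigr)\,\vartheta(r_k).}$$

*If this number is zero or Rule 3.1 does not terminate, return $u_0$.*

In view of Remark 4.6, some data must be excluded. We consider those for which

$$\delta\le\bigl(1+\mathcal R(u)\bigr)\,\vartheta\bigl(\|F(u)-v^\delta\|\bigr)\qquad\text{for all }u\in\mathcal D . \tag{18}$$

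For the gauge $1/\ln(3+1/s)$ and $\delta\le1/2$, it suffices that $\|F(u)-v^\delta\|\ge\exp\bigl(-(1+\mathcal R(u))/(2\delta)\bigr)$ for all $u\in\mathcal D$. In that case only data exponentially close to exact data are excluded.

**Theorem 5.2.** *Let Assumption 4.1 hold. There are $C,\delta_0>0$ such that, for all data with $0<\delta\le\delta_0$ that satisfy (18), Rule 5.1 gives*

$$E(u_*)\le C\,\varphi\bigl(\vartheta((1+\mathcal R^\dagger)\delta)\bigr).$$

*If $\varphi(t)=\beta_2t$, then the estimates (11) hold for these data, whatever the gauge.*

*Proof.* By (18), $\eta(v^\delta)\ge\delta$. For $\delta\le1$ choose $k\ge0$ with $1/\delta\le2^k<2/\delta$. By (8), $r_k\le(1+\mathcal R^\dagger)\delta$ and $\mathcal R(u_k)\le\mathcal R^\dagger+2$. Hence

$$\delta\le\eta(v^\delta)\le(3+\mathcal R^\dagger)\,\vartheta\bigl((1+\mathcal R^\dagger)\delta\bigr). \tag{19}$$

The right side is at most $\eta_0$ for small $\delta$. Theorem 4.3 and the concavity of $\varphi$ give both assertions. □

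Estimate (19) does not use (10). So Theorem 3.4 also gives convergence of Rule 5.1 under (18) without any source condition.

We now show that (18) holds along almost all noise directions when $F$ is smoothing in the following weak sense.

**Assumption 5.3.** *For every $n\in\mathbb N$ and $\gamma>0$ there is $\phi\in V^*$ with $\|\phi\|=1$ and $|\langle\phi,F(u)\rangle|\le\gamma$ for all $u\in\mathcal M(n)$.*

**Remark 5.4.** Assumption 5.3 holds in each of the following cases.

- The space $V$ is infinite-dimensional and every $F(\mathcal M(n))$ is relatively compact. Here one takes a functional that annihilates a finite $\gamma$-net.
- Every $F(\mathcal M(n))$ lies in the image of a ball under a bounded linear map $T:W\to V$, where $W$ is a Banach space and $T$ is not onto. Indeed, $\inf_{\|\phi\|=1}\|T^*\phi\|=0$ for such a map [21, Theorem 4.13].

The second case covers operators that map the sets $\mathcal M(n)$ boundedly into a smaller, continuously embedded Banach space. It also covers every bounded linear operator with non-closed range, provided the sets $\mathcal M(n)$ are bounded.

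A Borel set $N\subseteq V$ is *Haar null* if some compactly supported Borel probability measure vanishes on all translates of $N$. Its complement is then called *prevalent* [5, 13]. In finite dimensions the Haar null sets are exactly the Borel sets of Lebesgue measure zero.

**Theorem 5.5. (Almost Every Noise Direction)** *Let Assumptions 2.1 and 5.3 hold, and let $\vartheta$ be a gauge. There is a Haar null set $N\subseteq V$, depending only on $F$, $\mathcal R$ and $\vartheta$, with the following property. For every $e\notin N$ and every $v\in F(\mathcal D)$, the data $v^\delta=v+te$ satisfy (18) for all sufficiently small $t>0$. Consequently, Rule 5.1 has the following rates as $t\to0$, where $\delta=t\|e\|$.*

- *Under (4), $D_\xi(u_*,u^\dagger)=O(\delta)$ and $\|F(u_*)-v^\delta\|=O(\delta)$.*
- *Under Assumption 4.1 with general $\varphi$, the gauge $s\ln(3+1/s)$ gives $E(u_*)=O\bigl(\varphi(\delta\ln(1/\delta))\bigr)$.*

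*Proof.* **The exceptional set.** Choose integers $n_0<n_1<\dots$ such that, for all $j\ge1$,

$$n_{j-1}\ge16^j\qquad\text{and}\qquad \vartheta(s)\ge16^js\quad\text{for }0\le s\le1/n_{j-1}. \tag{20}$$

By Assumption 5.3 there are $\phi_j\in V^*$, $j\ge1$, of norm one with

$$|\langle\phi_j,F(u)\rangle|\le\frac{8^{-j}}{4n_j}\qquad\text{for }u\in\mathcal M(n_j). \tag{21}$$

Define the Borel set

$$N:=\{e\in V:\ |\langle\phi_j,e\rangle|<8^{-j}\text{ for infinitely many }j\}.$$

**The set $N$ is Haar null.** We use the classical gliding hump construction. Pick unit vectors $x_j\in V$ with $\langle\phi_j,x_j\rangle\ge2/3$. Put $z_0:=0$ and $z_j:=z_{j-1}\pm4^{-j}x_j$, with the plus sign exactly when $\langle\phi_j,z_{j-1}\rangle\ge0$. Then $|\langle\phi_j,z_j\rangle|\ge\frac23\,4^{-j}$. The limit $z$ satisfies $\|z-z_j\|\le\frac13\,4^{-j}$, so $|\langle\phi_j,z\rangle|\ge\frac13\,4^{-j}$ for all $j\ge1$.

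For any $e_0\in V$, the set $\{s\in\mathbb R:|\langle\phi_j,e_0+sz\rangle|<8^{-j}\}$ is therefore an interval of length at most $6\cdot2^{-j}$. By the Borel–Cantelli lemma, $e_0+sz\notin N$ for almost every $s$. Thus the uniform distribution on the segment from $0$ to $z$ vanishes on every translate of $N$.

**Verification of (18).** Let $e\notin N$, which implies $e\ne0$, and let $v=F(w)$ with $w\in\mathcal D$. Choose $j_0$ such that

$$2^{j_0}\ge\|e\|,\qquad n_{j_0}\ge\max\{\mathcal R(w),\|v\|+\|e\|+1\},\qquad |\langle\phi_j,e\rangle|\ge8^{-j}\quad(j>j_0).$$

Let $0<t<1/n_{j_0}$ and $u\in\mathcal D$, and put $r:=\|F(u)-v-te\|$. Let $j$ be the smallest index with

$$n_j\ge\max\{1/t,\ 1+\mathcal R(u)\}.$$

Then $j>j_0$. We claim that $r\ge s:=\frac12\,8^{-j}t$. This is clear if $r\ge t$. If $r<t$, then $\|F(u)\|\le\|v\|+\|e\|+1$, so both $u$ and $w$ belong to $\mathcal M(n_j)$. By (21) and $1/n_j\le t$,

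$$r\ge t\,|\langle\phi_j,e\rangle|-\frac{8^{-j}}{2n_j}\ge s ,$$

which proves the claim.

By the minimality of $j$, either $1/t>n_{j-1}$ or $1+\mathcal R(u)>n_{j-1}$. In the first case (20) gives $\vartheta(s)\ge16^js$. In the second case $1+\mathcal R(u)\ge16^j$, and $\vartheta(s)\ge s$ because $s\le1/n_0$. In both cases

$$\bigl(1+\mathcal R(u)\bigr)\vartheta(r)\ge16^js=2^{j-1}t\ge t\|e\|=\delta .$$

This is (18). The rates follow from Theorem 5.2 and Remark 4.2. □

The functionals $\phi_j$ and the vector $z$ appear only in the proof; the rule does not use them. A gauge closer to the identity replaces the logarithm in the second rate by a more slowly growing factor. We do not claim that such a factor is necessary.

Prevalence says nothing about a prescribed noise profile. The next lemma gives an explicit class of admissible profiles for the examples.

**Lemma 5.6.** *Let Assumption 2.1 hold with $V=L^2(I)$, and let $x_0$ be an interior point of the interval $I$. Suppose that for some $H>0$ and all $x,x'$ in a fixed neighbourhood of $x_0$,*

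$$|F(u)(x)-F(u)(x')|\le H\bigl(1+\mathcal R(u)\bigr)|x-x'|^{1/2}\qquad(u\in\mathcal D). \tag{22}$$

*If $e\in V$ has distinct finite one-sided limits at $x_0$, then $v+te$ satisfies (18) with $\vartheta(s)=s^{1/3}$ for all sufficiently small $t>0$.*

*Proof.* Let $J>0$ be the size of the jump. Put $M:=1+\mathcal R(u)$ and $H':=H(2+\mathcal R^\dagger)$. Near $x_0$, the function $F(u)-v$ has Hölder constant at most $H'M$. Define $h$ by $H'Mh^{1/2}=tJ/4$. Since $M\ge1$, we have $h\to0$ as $t\to0$, uniformly in $u$.

For small $t$ it follows that $|e(x+h)-e(x)|\ge J/2$ on $(x_0-h,x_0)$. Hence $f:=F(u)-v-te$ satisfies $|f(x+h)-f(x)|\ge tJ/4$ on that interval. This gives $2\|f\|\ge h^{1/2}tJ/4$, that is, $\|f\|\ge ct^2/M$ with $c=J^2/(32H')$. Therefore $M\|f\|^{1/3}\ge c^{1/3}t^{2/3}\ge t\|e\|$ for small $t$, uniformly in $u$. □

**Remark 5.7.** We compare these results with earlier work on rules that do not use the noise level.

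1. The rule of Hanke and Raus [10] was extended to convex penalties in [15] and to nonlinear operators in Banach spaces by Q. Jin [16]. The noise condition in [16] has the form $\|F(u)-v^\delta\|\ge\kappa\delta$, and the resulting error bound also contains the realized residual. If this condition holds on $\mathcal D$, it implies (18) for every gauge and small $\delta$. For a linear operator with dense range and a quadratic penalty, it fails for all $v^\delta\ne v$. Theorem 5.5 applies to every ill-posed problem of that kind.

2. Muckenhoupt-type noise conditions for linear problems go back to Kindermann and Neubauer [17]. Kindermann and Raik [18] obtain the Bregman rate $O(\delta)$ for linear operators with a Hilbert data space. They assume a source condition, a regularity condition and an auto-regularization condition on the noise, which they study for diagonal operators. For linear problems with white noise, see Jahn [14]. We know of no earlier result giving $O(\delta)$ for a prevalent set of noise directions under (4) and Assumption 5.3.

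3. Minimizing a product of residual and penalty terms is an idea of Regińska [20]. Rule 5.1 uses the minimal value of such a product as a noise bound, rather than its minimizer as a parameter.

## 6 First Example: Phase Retrieval

We take the Hilbert space case of the non-smooth problem in [11, Section 5]. Let $U=V=L^2(\mathbb R)$ with the norm topologies, and let $\mathcal D(F)$ be a compact set of real functions supported in a fixed bounded interval. With the unitary Fourier transform $\mathcal F$ and a reference element $\bar u$, put

$$F(u)=|\mathcal Fu|,\qquad \mathcal R(u)=\|u-\bar u\|^2 .$$

The operator is continuous, so Assumption 2.1 holds for attainable data, and Assumption 5.3 holds by compactness. The derivatives of the functions $\mathcal Fu$, $u\in\mathcal D$, are uniformly bounded. Hence (22) holds near every point.

Following [11], assume that $\mathcal F(u^\dagger-\bar u)=\mu\,\mathcal Fu^\dagger$ with a real function $\mu$ satisfying $\|\mu\|_\infty<1$. For $\xi=2(u^\dagger-\bar u)$ and $\|F(u)-v\|\le1$, Plancherel's theorem gives

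$$\langle\xi,u^\dagger-u\rangle=\int_{\mathbb R}\mu\left(|\mathcal F(u^\dagger-u)|^2+|\mathcal Fu^\dagger|^2-|\mathcal Fu|^2\right)\le\|\mu\|_\infty\|u-u^\dagger\|^2+(2\|v\|+1)\|F(u)-v\| .$$

This is (4), since $D_\xi(u,u^\dagger)=\|u-u^\dagger\|^2$. Theorems 4.3, 5.2 and 5.5 and Lemma 5.6 now yield the following.

**Proposition 6.1.** *Under these assumptions, $\|u_*-u^\dagger\|_{L^2}=O(\sqrt\delta)$ in each of the following cases:*

1. *Rule 3.1, for arbitrary noise and any bound with $\delta\le\eta\le\eta_0$;*
2. *Rule 5.1 with any gauge, for $v^\delta=v+te$ as $t\to0$, where $e$ lies outside a Haar null set;*
3. *Rule 5.1 with the gauge $s^{1/3}$, for $v^\delta=v+te$ as $t\to0$, where $e$ has a jump at an interior point.*

## 7 Second Example: Inverse Option Pricing

As in [11, Section 6], let $U=V=L^2(0,1)$, $\mathcal R(u)=\|u-\bar u\|^2$ and $\mathcal D(F)=\{u:u\ge\underline c\text{ a.e.}\}$ with $\underline c>0$. For asset price $X>0$, strike $K>0$ and interest rate $\varrho\ge0$, the forward operator is

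$$F(u)(x)=B\Bigl(x,\int_0^xu\Bigr),\qquad B(x,s)=X\Phi(d)-K\exp(-\varrho x)\,\Phi(d-\sqrt s).$$

Here $d=(\ln(X/K)+\varrho x+s/2)/\sqrt s$, and $\Phi$ is the standard normal distribution function. The Black–Scholes function $B$ satisfies

$$0\le B\le X,\qquad 0\le\partial_xB\le\varrho K,\qquad 0\le\partial_sB\le\frac X{2\sqrt{2\pi s}} .$$

Weak convergence in $U$ implies pointwise convergence of the integrals $\int_0^xu$. By dominated convergence, Assumption 2.1 therefore holds with the weak topologies for attainable data. The range of $F$ is bounded in $L^\infty(0,1)$, so Assumption 5.3 holds by Remark 5.4.

Near any $x_0\in(0,1)$ we have $\int_0^xu\ge\underline c\,x_0/2$ and $\bigl|\int_x^{x'}u\bigr|\le\|u\|\,|x-x'|^{1/2}$. Also $\|u\|\le(1+\|\bar u\|)(1+\mathcal R(u))$. With the bounds on the derivatives of $B$, this gives (22).

Inequality (4) is established in [11] under the source and smallness conditions of its Proposition 6.1 for $X\ne K$, and of its Theorem 6.2 for the singular case $X=K$. The same results as in Section 6 then give the following.

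**Proposition 7.1.** *Let $u^\dagger$ satisfy (4) for the option pricing problem, where $X=K$ is allowed. Then $\|u_*-u^\dagger\|_{L^2(0,1)}=O(\sqrt\delta)$ in each of the three cases listed in Proposition 6.1 above.*

## References

[1] S. W. Anzengruber, B. Hofmann, and P. Mathé. Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces. *Appl. Anal.*, 93:1382–1400, 2014.

[2] A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, 24:181–182, 1984.

[3] R. I. Boţ and B. Hofmann. An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems. *J. Integral Equations Appl.*, 22:369–392, 2010.

[4] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20:1411–1421, 2004.

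[5] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.*, 13:255–260, 1972.

[6] K. Yu. Dorofeev and A. G. Yagola. The method of extending compacts and a posteriori error estimates for nonlinear ill-posed problems. *J. Inverse Ill-Posed Probl.*, 12:627–636, 2004.

[7] J. Flemming. Existence of variational source conditions for nonlinear inverse problems in Banach spaces. *J. Inverse Ill-Posed Probl.*, 26:277–286, 2018.

[8] M. Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. *Inverse Problems*, 26:115014, 2010.

[9] U. Hämarik, R. Palm, and T. Raus. A family of rules for parameter choice in Tikhonov regularization of ill-posed problems with inexact noise level. *J. Comput. Appl. Math.*, 236:2146–2157, 2012.

[10] M. Hanke and T. Raus. A general heuristic for choosing the regularization parameter in ill-posed problems. *SIAM J. Sci. Comput.*, 17:956–972, 1996.

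[11] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23:987–1010, 2007.

[12] B. Hofmann and P. Mathé. Parameter choice in Banach space regularization under variational inequalities. *Inverse Problems*, 28:104006, 2012.

[13] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.

[14] T. Jahn. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997, 2022.

[15] B. Jin and D. A. Lorenz. Heuristic parameter-choice rules for convex variational regularization based on error estimates. *SIAM J. Numer. Anal.*, 48:1208–1229, 2010.

[16] Q. Jin. Hanke–Raus heuristic rule for variational regularization in Banach spaces. *Inverse Problems*, 32:085008, 2016.

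[17] S. Kindermann and A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging*, 2:291–299, 2008.

[18] S. Kindermann and K. Raik. Convergence of heuristic parameter choice rules for convex Tikhonov regularization. *SIAM J. Numer. Anal.*, 58:1773–1800, 2020.

[19] H. B. Petersen and P. Jung. Robust instance-optimal recovery of sparse signals at unknown noise levels. *Inf. Inference*, 11:845–887, 2022.

[20] T. Regińska. A regularization parameter in discrete ill-posed problems. *SIAM J. Sci. Comput.*, 17:740–749, 1996.

[21] W. Rudin. *Functional Analysis.* Second edition, McGraw-Hill, New York, 1991.
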